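# Dimensional analysis and the exact sparsity of polynomial chaos expansions for nonlinear flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted $\ell_1$-minimization relies on *a priori* estimates of polynomial chaos (PC) coefficients. Peng, Hampton and Doostan proposed to obtain such estimates for nonlinear flows by dimensional analysis, and left their justification open. We prove that, for periodic flows with random Fourier data, dimensional analysis determines the summability exponent of the PC coefficients. The exponent is sharp, and it lies beyond the reach of holomorphy arguments in any norm. Weighted $\ell_1$-minimization attains the corresponding rate from Monte Carlo samples, while least-squares regression on a basis selected by a multinomial bound cannot. For 2-D convection over a wall whose temperature has exponential covariance, the two rates are $N^{-7/2+\delta}$ and at best $N^{-9/4}$. For the time-dependent 2-D Navier–Stokes equations, the upper bound holds at every Reynolds number. For the thermally driven square cavity, a cancellation in the wall heat flux yields the rate $N^{-5/2+\delta}$, which is again sharp.

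**Keywords:** Compressive sampling; Polynomial chaos; Weighted $\ell_1$-minimization; Dimensional analysis; Navier–Stokes equations; Uncertainty quantification

## 1. Introduction

The forces and wall temperatures that drive a flow are seldom known exactly. They are commonly modeled by Karhunen–Loève (KL) expansions in independent random variables $\Xi=(\Xi_j)_{j\ge1}$. A quantity of interest (QOI) then has a PC expansion
$$f(\Xi)=\sum_\nu c_\nu\psi_\nu(\Xi).$$
If $(c_\nu)\in\ell_p$, its $N$ largest terms approximate $f$ with root mean square error $O(N^{1/2-1/p})$.

Compressive sampling seeks these terms from $N$ random flow solves [2]. Peng, Hampton and Doostan [1] combined it with estimates $\hat b_\nu$ of $|c_\nu|$ by solving
$$\min_{\mathbf c}\sum_\nu W_\nu|c_\nu|\quad\text{subject to}\quad\|\Psi\mathbf c-\mathbf f\|_2\le\epsilon,\qquad W_\nu=(\hat b_\nu+\epsilon_w)^{-\lambda}.\tag{1}$$
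Here $\Psi$ and $\mathbf f$ hold the sampled basis functions and QOI, and $0\le\lambda\le1$. For linear diffusion they used the multinomial bounds [3, 4]
$$|c_\nu|\le C\,\frac{|\nu|!}{\nu!}\prod_j\varrho_j^{\nu_j}.\tag{2}$$
For a thermally driven cavity flow no bound was available. They postulated one from a dimensional relation, and asked for a weaker assumption to replace it. They also observed that (1) outperforms least-squares regression on the basis selected by the same estimates.

The general theory developed since rests on holomorphy. If the norms of the input modes are in $\ell_p$, $p<1$, in a space where the problem is well posed, then so are the PC coefficients [5]. See [6] for the Navier–Stokes equations. Weighted $\ell_1$-minimization attains the resulting rate up to logarithms [7], and this rate is optimal over the holomorphic class [8]. Localized modes allow an improvement [9], but KL modes are global. For the cavity of [1], the energy norms of the modes decay only like $j^{-1/2}$, so the theory in the energy space gives no rate at all.

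In this work we find the true exponent. Let the input modes have wavevectors $k\in\mathbb Z^n$. Suppose that the Reynolds or Rayleigh number formed from the amplitude and wavelength of a mode decays like $|k|^{-\sigma}$. Let $\kappa$ be the exponent with which two short waves force a long one. We prove that the critical summability exponent $p_*$ is given by
$$\frac1{p_*}=\frac{\min\{\sigma,\ 2\sigma-\kappa\}}{n}.\tag{3}$$
In contrast, no bound of the form (2), and no holomorphy argument, can go past $1/p=(\sigma-\kappa/2)/n$. Thus (3) doubles the best holomorphic exponent until the scaling limit $\sigma/n$ is reached.

The table lists the resulting orders of convergence in $N$, up to an arbitrarily small loss. The cavity has corners and requires a separate argument.

| Flow and random input | $1/p_*$ | Weighted $\ell_1$ | Basis selected by (2), at best |
|---|---|---|---|
| 2-D Navier–Stokes, force amplitudes $\lvert k\rvert^{-\theta}$, $\theta>1$ | $(\theta+3)/2$ | $\theta/2+1$ | $\theta/2+3/4$ |
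| 2-D heated layer, exponential covariance | $4$ | $7/2$ | $9/4$ |
| 2-D heated layer, flat spectrum | $3$ | $5/2$ | $5/4$ |
| 3-D heated layer, exponential covariance | $9/4$ | $7/4$ | $5/4$ |
| Square cavity of [1] | $3$ | $5/2$ | – |

Our upper bound adapts the majorizing kernels of [10, 11] to $p$th powers of parametric derivatives. The lower bound iterates the transfer from high to low frequencies used by Bourgain and Pavlović [12]. In the cavity we subtract an explicit rough part of the solution, in the manner of Da Prato and Debussche [13].

Section 2 sets out the problem and hypotheses. Section 3 proves the coefficient bounds, the recovery guarantee and the lower bounds. Section 4 treats the three flows.

## 2. Problem Statement and Solution Approach

### 2.1. PDE formulation

Let the $\Xi_j$ be independent and uniform on $[-1,1]$, and give $U=[-1,1]^{\mathbb N}$ the compact product topology. After its linear terms are inverted, each flow in Section 4 takes the form
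$$w=\phi(\xi)+\tau B(w,w),\qquad\phi(\xi)=\phi_0+\sum_{j\ge1}\xi_j\phi_j.\tag{4}$$
Here $B$ is a bounded symmetric bilinear map on a complex Banach space $X$, the series converges uniformly on $U$, and $\tau$ is a Reynolds or Rayleigh number. The QOI is $f=Qw$, where $Q$ is a bounded linear functional.

A *nonsingular branch* over a compact set $\mathcal T\subset\mathbb C$ is a continuous solution $w:\mathcal T\times U\to X$ for which
$$G=(I-A)^{-1},\qquad A=2\tau B(w,\cdot),$$
exists everywhere. Such a branch exists for small $|\tau|$. It also exists at any $\tau$ if the mean problem has a nonsingular solution and the fluctuations are small enough.

By compactness, $w$ and $G$ are uniformly bounded. By the implicit function theorem, $w$ is analytic in any finite set of the $\xi_j$. For the same reason, a branch over a real interval extends holomorphically in $\tau$ to a branch over a complex neighborhood of that interval.

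The Taylor coefficients $w^{(\nu)}=\partial^\nu w/\nu!$ at any point of $U$ satisfy
$$w^{(e_j)}=G\phi_j,\qquad w^{(\nu)}=\tau G\sum_{0<\mu<\nu}B(w^{(\mu)},w^{(\nu-\mu)})\quad(|\nu|\ge2).\tag{5}$$
Unrolling (5) gives at most $4^{|\nu|}$ binary trees, each with $|\nu|!/\nu!$ labelings. This yields the classical bound
$$\|w^{(\nu)}\|_X\le C^{|\nu|}\frac{|\nu|!}{\nu!}\prod_j\|\phi_j\|_X^{\nu_j}\qquad(\nu\ne0).\tag{6}$$

### 2.2. Dimensional hypotheses

Write $\langle k\rangle=1+|k|$. In a periodic flow, $w=(w_k)_{k\in\mathbb Z^n}$, and each Fourier component lies in a Banach space $X_k$. The norm of $X_k$ measures amplitude in units in which the wavelength is one. Let $X^\alpha$ have the norm $\sup_k\langle k\rangle^\alpha\|w_k\|$. We assume the following, with $\gamma,\kappa>0$.

**(H1)** $B(v,w)_m=\sum_{k+l=m}B_{kl}(v_k,w_l)$ with $\|B_{kl}\|\le\Gamma(k,l)$, where $\Gamma$ is symmetric and
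$$\Gamma(k,l)=C\Big(\frac{\langle k\rangle}{\langle l\rangle}\Big)^{\gamma}\Big(\frac{\langle l\rangle}{\langle k+l\rangle}\Big)^{\kappa}\qquad\text{for }|k|\le|l|.$$

**(H2)** $\phi_0\in X^\sigma$. For $j\ge1$, $\phi_j$ has components only at $\pm k_j$, of norm at most $C\langle k_j\rangle^{-\sigma}$. The $|k_j|$ are nondecreasing, and each wavevector occurs a bounded number of times.

**(H3)** $|Qw|\le C\sum_k\|w_k\|$.

Hypothesis (H1) expresses that the interaction of three waves of comparable length is dimensionless. Under these hypotheses we always suppose that $p_*<1$ in (3). We take $X=X^{\alpha_0}$ for some $\alpha_0<\sigma$ with $\min\{\alpha_0,2\alpha_0-\kappa\}>n$.

### 2.3. Sparse PC expansion

Let $\psi_\nu$ be the orthonormal tensor Legendre polynomials, and put $\Pi(\nu)=\prod_j(j+1)^{\nu_j}$. For $0<p\le1$, we call $f$ *$p$-compressible* if there are $b_\nu\ge|c_\nu|$ and $0<\eta\le1$ with
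$$\sum_\nu\big(\Pi(\nu)^\eta b_\nu\big)^p<\infty.\tag{7}$$
The next lemma passes from derivatives to PC coefficients by the method of [3, 9].

**Lemma 2.1.** *Let $|\partial^\nu f|\le\nu!\,D_\nu$ on $U$. Suppose that $\sum_\nu(t^\nu D_\nu)^p<\infty$, where $t_j=t_0>0$ for $j\le J$ and $t_j=(j+1)^\eta$ for $j>J$. Then $f$ is $p$-compressible, with bounds depending only on $D$ and $t$.*

*Proof.* Rodrigues' formula and the inequality $\sqrt{2i+1}\le2^i$ give
$$|\mathbb E[h\psi_\nu]|\le\sup|\partial^\nu h|/\nu!.\tag{8}$$
Split $\nu=(\nu',\nu'')$ and $\xi=(\xi',\xi'')$ after the first $J$ coordinates. Put $E_{\nu''}=\sum_{\mu\in\mathbb N_0^J}t_0^{|\mu|}D_{(\mu,\nu'')}$. Since $p\le1$, we have $\sum_{\nu''}(\Pi(\nu'')^\eta E_{\nu''})^p<\infty$.

By (8), the function $h(\xi')=\mathbb E[f(\xi',\Xi'')\psi_{\nu''}]$ satisfies $|\partial^\mu h|\le\mu!\,D_{(\mu,\nu'')}$. It therefore extends holomorphically to the polydiscs of radius $t_0$ about $[-1,1]^J$, where it is bounded by $E_{\nu''}$. Their union contains a fixed Bernstein polyellipse. Hence $|c_\nu|\le b_\nu:=Ce^{-g|\nu'|}E_{\nu''}$ for some $g>0$. Decreasing $\eta$ until $(J+1)^\eta<e^g$ gives (7). ∎

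The same bounds hold if the variables beyond any index $d$ are set to zero. Our upper bounds are therefore uniform in the KL truncation.

## 3. Weighted $\ell_1$-minimization

### 3.1. Setting the weights

The bound (6) ignores that wavevectors must add up at each interaction. We retain this constraint through two lemmas.

**Lemma 3.1.** *Let $0<p\le1$ and $p\min\{\alpha,2\alpha-\kappa\}>n$. If $0<\delta\le\gamma$ and $(\alpha-\delta)p>n$, then*
$$\sum_{k+l=m}\Gamma(k,l)^p\langle k\rangle^{-\alpha p}\langle l\rangle^{-\alpha p}\le C\langle m\rangle^{-(\alpha+\delta)p}.$$

*Proof.* By symmetry take $|k|\le|l|$, so that $\langle l\rangle\ge\langle m\rangle/2$. If $\langle l\rangle\le2\langle m\rangle$, then $\Gamma\le C(\langle k\rangle/\langle m\rangle)^\delta$. These terms contribute at most $C\langle m\rangle^{-(\alpha+\delta)p}\sum_k\langle k\rangle^{-(\alpha-\delta)p}$. For the remaining terms $\langle k\rangle\ge\langle l\rangle/2$, and they contribute at most
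$$C\langle m\rangle^{-\kappa p}\sum_{\langle l\rangle>2\langle m\rangle}\langle l\rangle^{(\kappa-2\alpha)p}\le C\langle m\rangle^{n-2\alpha p}\le C\langle m\rangle^{-(\alpha+\delta)p}.\qquad∎$$

Taking $p=1$ shows that $B:X^\alpha\times X^\alpha\to X^{\alpha+\delta}$ for all $\alpha\ge\alpha_0$, with a fixed $\delta$. After finitely many applications of (4), every branch is therefore bounded in $X^\sigma$.

Now fix $p\in(p_*,1]$ and $\alpha<\sigma$ with $p\min\{\alpha,2\alpha-\kappa\}>n$. For a nonnegative matrix $\mathsf a$, put
$$[\mathsf a]=\sup_m\ \langle m\rangle^{\alpha p}\sum_l\mathsf a_{ml}^p\langle l\rangle^{-\alpha p}.$$
Since $p\le1$, this quantity is subadditive and submultiplicative. We say that $\mathsf a$ *dominates* an operator $L$ if $\|(Lv)_m\|\le\sum_l\mathsf a_{ml}\|v_l\|$ for all $v\in X$.

**Lemma 3.2.** *On a nonsingular branch, all the operators $G$ are dominated by one matrix $\mathsf g$ with $[\mathsf g]<\infty$.*

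*Proof.* The operator $A$ is dominated by $\mathsf a_{ml}=C\,\Gamma(m-l,l)\langle m-l\rangle^{-\sigma}$. By Lemma 3.1, row $m$ contributes at most $C\langle m\rangle^{-\delta p}$ to $[\mathsf a]$.

Write $A=A_0+A_1$, where $A_0$ is the block $|m|,|l|\le R$. Let $\mathsf a^R$ be $\mathsf a$ with this block removed. As $R\to\infty$, each row's contribution tends to zero, and distant rows are uniformly small. Thus $[\mathsf a^R]\to0$. The same argument with $(1,\alpha_0)$ in place of $(p,\alpha)$ gives $\|A_1\|_{X\to X}\to0$.

Fix $R$ so that both are at most $1/2$. Then $G_1=(I-A_1)^{-1}$ is dominated by $\sum_{i\ge0}(\mathsf a^R)^i$, and
$$G=G_1+G_1(A_0+A_0GA_0)G_1.$$
The operator in parentheses is uniformly bounded and supported on a finite block. It is therefore dominated by a constant matrix on that block. ∎

**Theorem 3.3.** *Assume (H1)–(H3), and let $w$ be a nonsingular branch over $\mathcal T$. Then $f$ is $p$-compressible for every $p\in(p_*,1]$, with bounds $b_\nu$ independent of $\tau\in\mathcal T$.*

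*Proof.* By (5), $\|w^{(\nu)}_m\|\le M_\nu(m)$ throughout $\mathcal T\times U$, where
$$M_{e_j}(m)=C\sum_{l=\pm k_j}\mathsf g_{ml}\langle l\rangle^{-\sigma},\qquad M_\nu(m)=C\sum_{k,l}\mathsf g_{m,k+l}\,\Gamma(k,l)\sum_{0<\mu<\nu}M_\mu(k)M_{\nu-\mu}(l).\tag{9}$$
For $t$ as in Lemma 2.1, define
$$S_r=\sup_m\ \langle m\rangle^{\alpha p}\sum_{1\le|\nu|\le r}\big(t^\nu M_\nu(m)\big)^p.$$
Take $p$th powers in (9), use subadditivity, and sum over $\nu$. The sums over $\mu$ and $\nu-\mu$ then separate, so Lemmas 3.1 and 3.2 give
$$S_{r+1}\le S_1+C_1S_r^2,\qquad S_1\le C\sup_j\big(t_j\langle k_j\rangle^{\alpha-\sigma}\big)^p.$$
The constants do not depend on $t$.

By (H2), $j\le C\langle k_j\rangle^n$. Choose $0<\eta<(\sigma-\alpha)/n$, then $J$ large and $t_0$ small, so that $S_1\le1/(4C_1)$. Induction gives $S_r\le2S_1$ for all $r$.

By (H3), we may take $D_\nu=C\sum_mM_\nu(m)$ for $\nu\ne0$. Then
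$$\sum_{\nu\ne0}(t^\nu D_\nu)^p\le C\sum_m\langle m\rangle^{-\alpha p}<\infty,$$
and Lemma 2.1 applies. ∎

Recursion (9) is a rigorous replacement for the assumed dimensional relation of [1]. Apart from constants, it involves only the wavevectors and the exponents $\sigma,\kappa,\gamma$.

### 3.2. Theoretical recovery via weighted $\ell_1$-minimization

The following argument is of a standard type; compare [7].

**Theorem 3.4.** *Let $f$ be real, continuous and $p$-compressible, and let $0<\rho<1/p-1/2$. Solve (1) with $N$ independent samples of $\Xi$, with $\epsilon=N^{1/2-\rho}$, and with the basis $\Lambda=\{\nu:\Pi(\nu)\le N^{2/(p\eta)}\}$. Suppose that either*

*(a) $\hat b=b$ and $\epsilon_w\ge N^{-\rho-1/2}$, or*

*(b) $\hat b$ is any fixed bounded nonnegative sequence and $\epsilon_w>0$ is fixed.*

*Then, for large $N$, with probability at least $1-N^{-\log N}$, every minimizer gives an approximation $\hat f$ with*
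$$\|f-\hat f\|_{L_2}\le CN^{-\rho}.$$

*Proof.* Since $\sum_\nu\Pi(\nu)^{-2}=2$, the size $P$ of $\Lambda$ is polynomial in $N$. For each $\delta>0$,
$$\|\psi_\nu\|_\infty=\prod_j\sqrt{2\nu_j+1}\le C_\delta\Pi(\nu)^\delta,$$
because $\sqrt{2i+1}\le(j+1)^{\delta i}$ for all but finitely many $j$. Hence $K:=\max_\Lambda\|\psi_\nu\|_\infty=N^{o(1)}$. By (7), the terms outside $\Lambda$ sum to $O(N^{-1/p})$ uniformly on $U$. In particular, the true coefficients are feasible.

We use two published results. First, if $N\ge CK^2s'\log^3(2s')\log P$, the restricted isometry constant of order $2s'$ of $N^{-1/2}\Psi$ is at most $1/2$, with probability at least $1-P^{-c\log^3(2s')}$ [14, Theorem 4.3]. Second, this implies [15, Theorem 6.13]
$$\|h_S\|_2\le\frac{\|h_{S^c}\|_1}{\sqrt{s'}}+\frac C{\sqrt N}\|\Psi h\|_2\qquad\text{for all }h\text{ and all }|S|\le s'.\tag{10}$$

Let $S$ index the $s=\lceil N^{p(\rho+1/2)}\rceil$ largest $b_\nu$ in $\Lambda$. Then $b_\nu\le CN^{-\rho-1/2}$ on $S^c$, and $\|\mathbf c_{S^c}\|_1\le Cs^{1-1/p}\le C\sqrt sN^{-\rho}$. In both cases (a) and (b), $\max_\Lambda W_\nu\le C_0\min_{S^c}W_\nu$. Take $s'=\lceil4C_0^2s\rceil$, which is admissible because $p(\rho+1/2)<1$.

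Let $h$ be the coefficient error. Feasibility and minimality give
$$\|\Psi h\|_2\le2\epsilon,\qquad\|h_{S^c}\|_1\le C_0\big(\|h_S\|_1+2\|\mathbf c_{S^c}\|_1\big).$$
By (10), $\|h_S\|_1\le\|h_{S^c}\|_1/(2C_0)+C\sqrt sN^{-\rho}$. Thus $\|h\|_1\le C\sqrt sN^{-\rho}$. Finally, apply (10) to the $s$ largest entries of $h$. The other entries have $\ell_2$ norm at most $\|h\|_1/\sqrt s$, so $\|h\|_2\le CN^{-\rho}$. ∎

**Remark 3.1** (Role of the weights). Case (b) shows that damped weights retain the rate even when the estimates are wrong. The theorem also includes $\lambda=0$, so we claim no gain in the exponent over unweighted minimization on the same set $\Lambda$.

### 3.3. Sharpness of the exponent

For lower bounds we require that short waves do force long ones at the strength allowed by (H1).

**(H4)** There are uniformly bounded $\Phi_k\in X_k$ with $Q\Phi_m\ne0$ for some $m$. For every large $k$, both $\Phi_k+\Phi_{-k}$ and $\Phi_k-\Phi_{-k}$ occur among the $\phi_j$, with scalar factors of modulus $\asymp\langle k\rangle^{-\sigma}$. Moreover, as $\langle k\rangle/\langle m\rangle\to\infty$,
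$$2B(\Phi_k,\Phi_{m-k})=\Big(\frac{\langle k\rangle}{\langle m\rangle}\Big)^\kappa\big(\beta(k,m)\Phi_m+o(1)\big).$$
Here $\beta$ is bounded and $\beta(-k,-m)=\beta(k,m)$. When $L/\langle m\rangle$ is large, $|\beta(k,m)|\ge c$ for at least $cL^n$ vectors with $L\le|k|\le2L$.

Consider a nonsingular branch over $[0,\tau_1]$, extended to a connected complex neighborhood $\mathcal O$. In the Picard series of (4), the coefficient of $\tau^{r-1}$ has degree at most $r$ in $\xi$. Hence, for $\nu\ne0$,
$$c_\nu(\tau)=\tau^{|\nu|-1}\tilde c_\nu(\tau),$$
with $\tilde c_\nu$ holomorphic. If $\nu=e_{j_1}+\dots+e_{j_r}$, then $\tilde c_\nu(0)$ is $Q$ applied to the sum of all binary trees with labeled leaves $\phi_{j_1},\dots,\phi_{j_r}$ and vertices $2B$. This holds up to a positive factor bounded above and below in terms of $r$.

The next lemma transports lower bounds from $\tau=0$ along the branch.

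**Lemma 3.5.** *Suppose that $\sup_{\mathcal O}\sum_\nu|c_\nu|^p<\infty$ for all $p>p_*$. Let $\mathcal N_i$ be finite sets of multi-indices of degree $r_i$, with $1\le r_i=o(\log|\mathcal N_i|)$, on which $|\tilde c_\nu(0)|\ge|\mathcal N_i|^{-1/p_*-o(1)}$. Then, for almost every $\tau\in[0,\tau_1]$, $(c_\nu)\notin\ell_p$ for all $p<p_*$.*

*Proof.* The functions
$$v_i(\tau)=\frac1{|\mathcal N_i|\log|\mathcal N_i|}\sum_{\nu\in\mathcal N_i}\log|\tilde c_\nu(\tau)|$$
are subharmonic. By the arithmetic–geometric mean inequality, an $\ell_p$ bound on $(c_\nu(\tau))$ with $\tau\ne0$ implies $v_i(\tau)\le-1/p+o(1)$. For $p>p_*$ this holds uniformly outside a small disc about $0$, and therefore inside it by the maximum principle.

Thus $v=\limsup v_i\le-1/p_*$, with equality at $0$. The upper regularization of $v$ is subharmonic and equals $v$ outside a polar set [16, Theorem 3.4.3]. It attains its maximum at $0$, so it is constant. Polar sets have zero length, so $v(\tau)=-1/p_*$ for almost every real $\tau$. At such points, the implication above excludes every $p<p_*$. ∎

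**Theorem 3.6.** *Assume (H1)–(H4), and let $w$ be a nonsingular branch over $[0,\tau_1]$. For almost every $\tau$ in this interval, $(c_\nu)\notin\ell_p$ for all $p<p_*$. Consequently, no $N$-term Legendre approximations converge with order greater than $1/p_*-1/2$.*

*Proof.* Fix $r\ge2$ and $m$ with $Q\Phi_m\ne0$. Let $L_0=1$ and $L_i=L(\log L)^i$ for $i\ge1$, where $L\to\infty$. Starting from $m_0=m$, choose successively, for $1\le i<r$,
$$L_i\le|l_i|\le2L_i,\qquad|\beta(l_i,m_{i-1})|\ge c,\qquad m_i=m_{i-1}-l_i.$$
Put $l_r=m_{r-1}$, so that $l_1+\dots+l_r=m$.

For $i<r$, let leaf $i$ be $\Phi_{l_i}+\Phi_{-l_i}$. Let leaf $r$ be $\Phi_{l_r}\pm\Phi_{-l_r}$, with the sign chosen so that $Q\Phi_m\pm Q\Phi_{-m}\ne0$. This produces $L^{n(r-1)+o(1)}$ distinct multi-indices.

Expand each leaf into its two signs, and first consider the terms in which leaf $r$ carries $+l_r$. The total wavevector $k$ of any subtree satisfies $\langle k\rangle\asymp L_i$ for some $i$, which we call its *level*.

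- If the subtree does not contain leaf $r$, its level is its largest leaf.
- If it contains leaf $r$, its level is the largest $i<r$ that is absent from it or carries a minus sign. The level is $0$ if there is no such $i$.

At a vertex off the path from leaf $r$ to the root, the children have different levels and the parent inherits the larger one. By (H1), $\Gamma=o(1)$ there.

At a vertex on that path, let $i$ be the level of the child containing leaf $r$. The other child has level $i'\le i$, and the parent has level $i''\le i$. Thus
$$\Gamma\le C(L_{i'}/L_i)^\gamma(L_i/L_{i''})^\kappa.$$
The last factors telescope along the path. The tree is therefore $o(L_{r-1}^\kappa)$ unless the root has level $0$, no vertex lies off the path, and $i'=i$ at each step.

Exactly one tree meets these conditions. All its signs are positive, and leaves $r-1,r-2,\dots,1$ are attached to leaf $r$ in that order. By (H4) and (H1), its value is
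$$\prod_{i<r}\Big(\frac{\langle l_i\rangle}{\langle m_{i-1}\rangle}\Big)^\kappa\Big(\prod_{i<r}\beta(l_i,m_{i-1})\,\Phi_m+o(1)\Big).$$
Reversing all signs gives the same expression with $\Phi_{-m}$. Restoring the amplitudes, we obtain
$$|\tilde c_\nu(0)|\asymp L_{r-1}^\kappa\prod_{i\le r}\langle l_i\rangle^{-\sigma}=L^{\kappa-r\sigma+o(1)}.\tag{11}$$
Finally,
$$\inf_{r\ge2}\frac{r\sigma-\kappa}{n(r-1)}=\frac1{p_*}.$$
A diagonal choice of $r$ and $L$ gives the sets required in Lemma 3.5. The other hypothesis of that lemma follows from Theorem 3.3. ∎

### 3.4. Comparison with least-squares regression

**Theorem 3.7.** *Assume (H1)–(H4) and $\sigma>n+\kappa/2$. For every sufficiently small $\tau>0$, the following hold on the branch through $\tau=0$.*

*(i) If $|c_{e_i+e_j}|\le C\varrho_i\varrho_j$ for all $i,j$, then $\varrho\notin\ell_p$ whenever $1/p\ge(\sigma-\kappa/2)/n$.*

*(ii) If a set $\mathcal C=\{\nu:\frac{|\nu|!}{\nu!}\varrho^\nu\ge t\}$, with $\varrho\ge0$ and $t>0$, has at most $N$ elements, then*
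$$\Big(\sum_{\nu\notin\mathcal C}|c_\nu|^2\Big)^{1/2}\ge c\,N^{1/4-(\sigma-\kappa/2)/n}.$$
*The constant $c>0$ is independent of $\varrho$, $t$ and $N$.*

*Proof.* Let $Y$ have the norm $\sum_k\langle k\rangle^{\kappa/2}\|w_k\|$. Since $\langle l\rangle\le\langle k\rangle\langle k+l\rangle$, (H1) shows that $B$ is bounded on $Y$. The series for $\phi$ converges absolutely in $Y$. Hence (6) holds in $Y$ for $\tau$ in a small disc.

Take the $\asymp L_1^n$ pairs constructed above with $r=2$. By (6), (8) and the maximum principle, $|\tilde c_\nu|\le CL_1^{\kappa-2\sigma}$ on the disc. By (11), this order is attained at $0$. Cauchy's estimate then gives, for all small $\tau$ and uniformly in large $L_1$,
$$|c_\nu(\tau)|\ge c\,\tau L_1^{\kappa-2\sigma}.$$
Each mode belongs to a bounded number of these pairs. In (i), at least $cL_1^n$ modes of wavenumber $\asymp L_1$ must therefore have $\varrho_j\ge cL_1^{\kappa/2-\sigma}$. This proves (i).

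For (ii), every pair in $\mathcal C$ contains a mode with $\varrho_j\ge\sqrt{t/2}$. Any two such modes form a pair in $\mathcal C$, so there are $O(\sqrt N)$ of them. If $L_1^n$ is a large multiple of $\sqrt N$, then $\mathcal C$ omits half of our pairs. The squared error is then at least $cL_1^{n+2\kappa-4\sigma}$. ∎

**Remark 3.2** (Weighted $\ell_1$-minimization vs. least squares). By Cauchy's estimate, the holomorphy assumptions of [5, 8] imply the hypothesis of (i). They therefore cannot yield Theorem 3.3. Part (ii) applies to every method restricted to $\mathcal C$, including least squares and collocation. Together with Theorem 3.4(b), it proves for the periodic flows in the table the kind of separation observed numerically in [1].

## 4. Examples

### 4.1. Case I: Navier–Stokes equations with stochastic forcing

On the torus $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, $n=2,3$, consider
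$$\partial_tu-\Delta u+\nabla\mathsf p=F-\tau\,\nabla\cdot(u\otimes u),\qquad\nabla\cdot u=0,\qquad u(0)=0,$$
for $0\le t\le t_1$. The force $F=\sum_ja_j\xi_j\varphi_j$ is expanded in the real, mean-zero, divergence-free Fourier modes, with $a_j\asymp\langle k_j\rangle^{-\theta}$. The QOI is the integral of $u(t_1)$ against a smooth vector field.

For $k\ne0$, let $X_k$ consist of the continuous functions of $t$ with values orthogonal to $k$, with norm $\langle k\rangle^{-1}\sup_t|u_k|$. Let $X_0=\{0\}$. Duhamel's formula gives $\|B_{kl}\|\le C\langle k\rangle\langle l\rangle/\langle k+l\rangle^2$. Thus (H1)–(H3) hold with
$$\gamma=1,\qquad\kappa=2,\qquad\sigma=\theta+3.$$

**Corollary 4.1.** *Let $n=2$, $\theta>1$ and $p_*=2/(\theta+3)$. For every $t_1$ and every $\tau\ge0$, $f$ is $p$-compressible for all $p\in(p_*,1]$. If the test field is not orthogonal to every $\varphi_j$, this exponent is sharp for almost every $\tau$.*

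*Proof.* The force depends continuously on $\xi$ in $L_2$. The strong solution is therefore global and depends continuously on $(\tau,\xi)$ in $C([0,t_1];H^1)$ [17]. Then $u\otimes u\in C([0,t_1];H^{1/2})$, and Duhamel's formula gives continuity in $X^{5/2}$.

Insert the weight $e^{-\omega t}$ into the norms. This multiplies the bound for row $m$ of $A$ by $|m|^2/(|m|^2+\omega)$. The row bounds tend to zero by Lemma 3.1, so $\|A\|<1$ for large $\omega$. Hence the branch is nonsingular.

For (H4), write $\hat k=k/|k|$ and take $\Phi_k=i\langle k\rangle\hat k^\perp(1-e^{-|k|^2t})$. For $m\ne0$, Duhamel's formula gives
$$\beta(k,m)=-2\frac{\langle m\rangle}{|m|}(\hat m\cdot\hat k^\perp)(\hat m\cdot\hat k).$$
For $m=0$ the condition is vacuous. Theorems 3.3 and 3.6 now apply. ∎

### 4.2. Case II: Fluid layer with stochastic wall temperature

After rescaling the velocity, the steady Boussinesq equations read
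$$-\Delta u+\nabla\mathsf p=T\mathbf e-\frac{\mathrm{Ra}}{\mathrm{Pr}}\nabla\cdot(u\otimes u),\qquad\nabla\cdot u=0,\qquad-\Delta T=-\mathrm{Ra}\,\nabla\cdot(uT).\tag{12}$$
We take $\tau=\mathrm{Ra}$ and $(y,z)\in\mathbb T^n\times(0,1)$, with $n=1,2$. The unit vector $\mathbf e=(\mathbf e',e_z)$ points against gravity. The velocity vanishes on both walls, and $T$ is constant at $z=1$. At $z=0$,
$$T=\bar T+\sum_ja_j\xi_j\varphi_j(y),\qquad a_j\asymp\langle k_j\rangle^{-\theta},$$
where the $\varphi_j$ are the real Fourier modes. The periodized exponential covariance has $\theta=(n+1)/2$, and a flat spectrum has $\theta=0$. The QOI is a velocity component at an interior point, or an average of $T$ over a region away from $z=0$.

**Theorem 4.2.** *Hypotheses (H1)–(H3) hold with $\gamma=1$, $\kappa=3$ and $\sigma=\theta+3$. Hypothesis (H4) holds if $e_z\ne0$ and $Q\phi_j\ne0$ for some $j\ge1$. In particular, $1/p_*=(\theta+3)/n$ for $\theta\ge0$.*

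*Proof.* **Kernels.** Fix a wavevector $m$, and put $\mu=|m|$ and $M=\langle m\rangle$. Let $g_m$ be the Dirichlet Green's function of $\mu^2-\partial_z^2$. For $m\ne0$, let $\tilde g_m$ be the clamped Green's function of $(\mu^2-\partial_z^2)^2$. Then
$$|\partial_{z'}^bg_m|\le CM^{b-1}e^{-\mu|z-z'|/2}\quad(b\le1),$$
$$|\partial_z^a\partial_{z'}^b\tilde g_m|\le CM^{a+b-3}e^{-\mu|z-z'|/2}\quad(a\le1,\ b\le2).$$
The first bound follows from the explicit formula. For the second, correct the free kernel $(1+\mu|z-z'|)e^{-\mu|z-z'|}/(4\mu^3)$ by multiples of $e^{-\mu z}$, $\mu ze^{-\mu z}$ and their mirror images. The scaled $4\times4$ system for the multiples is invertible for every $\mu\ge1$. It equals a fixed invertible block diagonal matrix up to $O(\mu e^{-\mu})$, which gives the bound.

Let $\mathcal S$ be the Stokes solution operator. For $m\ne0$, the normal component of $u=\mathcal SF$ is
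$$u^z=\tilde g_m\big(\mu^2F^z+im\cdot\partial_zF'\big),\tag{13}$$
where $F'$ is the tangential part of $F$. The component along $m$ is $i\partial_zu^z/\mu$. Any remaining component is obtained by applying $g_m$. For $m=0$, we have $u^z=0$ and $u'=g_0F'$.

Integration by parts now bounds the kernel of $\mathcal S$ by $CM^{-1}e^{-\mu|z-z'|/2}$. It bounds the kernels of $\mathcal S\nabla\cdot$ and $\Delta^{-1}\nabla\cdot$ by $Ce^{-\mu|z-z'|/2}$.

**Hypotheses (H1)–(H3).** For continuous $u$ and integrable $T$, define
$$\|(u,T)\|_{X_k}=\langle k\rangle^{-1}\sup_ze^{|k|z/4}|u|+\langle k\rangle^{-2}\int_0^1e^{|k|z/4}|T|\,dz.$$
The map $B$ is the symmetrization of
$$\big((u,T),(\tilde u,\tilde T)\big)\mapsto\big(\mathcal S(\Theta\mathbf e)-\mathrm{Pr}^{-1}\mathcal S\nabla\cdot(u\otimes\tilde u),\ \Theta\big),\qquad\Theta=\Delta^{-1}\nabla\cdot(u\tilde T).$$
Put $K=\langle k\rangle$, $L=\langle l\rangle$ and $m=k+l$. Since $|m|\le|k|+|l|$, Young's inequality bounds the terms containing $\Theta$ by $CKL^2/M^3$. It bounds the other term by $CKL/M^2$. This proves (H1).

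The linear response to the wall temperature $e^{ik\cdot y}$ is
$$H_k=\frac{\sinh(|k|(1-z))}{\sinh|k|},\qquad U_k=\mathcal S(H_k\mathbf e),$$
with $H_0=1-z$. The vectors $\Phi_k=K^3(U_k,H_k)$ are uniformly bounded, which proves (H2). The exponential weights give (H3).

**Hypothesis (H4).** By (13),
$$U_k^z=\tfrac18(e_z-i\hat k\cdot\mathbf e')\,z^2e^{-|k|z}+O(e^{-|k|/2}).$$
Let $M\ll K$ and $l=m-k$. The heat flux $F=U_kH_l+U_lH_k$ then satisfies
$$|F|\le CK^{-2}e^{-Kz/5},\qquad\int_0^1F^z\,dz=K^{-3}\Big(\frac{e_z}{16}+O(M/K)\Big).$$
The temperature it generates is $\Theta=\int(\partial_{z'}g_m\,F^z-g_m\,im\cdot F')\,dz'$. For $z>z'$ we have $g_m=\mu^{-1}\sinh(\mu z')H_m(z)$. Together with the kernel bounds for $z<z'$, this gives
$$\int_0^1e^{\mu z/4}\big(|\partial_{z'}g_m-H_m|+\mu|g_m|\big)\,dz\le Cz'e^{\mu z'}.$$
Thus $\Theta=H_m\int F^z\,dz+O(K^{-4})$ in the weighted $L_1$ norm. After normalization, this error and the term $u\otimes\tilde u$ are both $O(K^2/M^2)$. Therefore
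$$2B(\Phi_k,\Phi_l)=(K/M)^3\Big(\frac{e_z}{16}\Phi_m+O(M/K)\Big).\qquad∎$$

### 4.3. Case III: Thermally driven square cavity

We finally consider the steady cavity flow of [1]. It solves (12) on the unit square, with $y$ vertical, $z$ the distance from the cold wall, and $\mathbf e=\mathbf e_y$. The velocity vanishes on the boundary, the horizontal walls are adiabatic, and $T$ is constant at $z=1$.

At $z=0$, $T$ has constant mean and fluctuation $\sum_ja_j\xi_j\varphi_j$, the KL expansion for the kernel $e^{-|y-y'|/l_c}$. Its modes satisfy
$$\varphi_j=\cos(\omega_jy+\vartheta_j),\qquad\omega_j\asymp j,\qquad a_j\asymp j^{-1},$$
$$l_c\varphi_j'(0)=\varphi_j(0),\qquad l_c\varphi_j'(1)=-\varphi_j(1).\tag{14}$$

In the half-plane $z>0$, mode $j$ generates the temperature $h_j=e^{-\omega_jz}\varphi_j$ and the Stokes flow
$$V_j=(V_j^z,V_j^y)=(\partial_y\chi_j,-\partial_z\chi_j),\qquad\chi_j=-\frac{z^2h_j}{8\omega_j}.$$
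Indeed, $\Delta^2\chi_j=\partial_zh_j$. We note that
$$|V_j|\le C\omega_j^{-1}ze^{-\omega_jz/2},\qquad|\nabla V_j|\le C\omega_j^{-1}e^{-\omega_jz/2}.\tag{15}$$

For $1\le q<2$, let $Z_q$ consist of the triples $(d,u,T)$, with $u$ divergence-free and zero at $z=0$, under the norm
$$\sum_j\omega_j^{-2/q}|d_j|+\|u\|_{W^{2,q}}+\|T\|_{L_q}.$$
A triple represents the flow $\sum_jd_j(V_j,h_j)+(u,T)$. Point values of the velocity and the mean temperature are bounded functionals on $Z_1$.

We use two regularity facts for $1<q<2$, with $q'$ the conjugate exponent. The no-slip Stokes operator $\mathcal S$ maps $L_q$ to $W^{2,q}$ on a convex polygon [18, Chapter I, §5]. By odd and even reflection, $-\Delta$ is an isomorphism onto $L_{q'}$ from the *test functions*: those $\zeta\in W^{2,q'}$ that vanish on the vertical walls and have zero normal derivative on the horizontal walls.

For two flows $(u,T)$ and $(\tilde u,\tilde T)$, define $\Theta$ by
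$$\int\Theta\,(-\Delta\zeta)=\tfrac12\int(T\tilde u+\tilde Tu)\cdot\nabla\zeta\quad\text{for all test functions }\zeta,$$
summing termwise over the modes. Then (12) takes the form (4), with
$$B=\Big(0,\ \mathcal S\big(\Theta\mathbf e_y-\tfrac1{2\mathrm{Pr}}(u\cdot\nabla\tilde u+\tilde u\cdot\nabla u)\big),\ \Theta\Big),\qquad\phi_j=a_j(e_j,\,U_j-V_j,\,H_j-h_j).$$
Here $H_j$ is the harmonic lift of $\varphi_j$ in the cavity, and $U_j=\mathcal S(H_j\mathbf e_y)$.

**Lemma 4.3.** *For $1<q<2$, we have $\|\phi_j\|_{Z_q}\le Cj^{-1-2/q}$, and $B:Z_q\times Z_1\to Z_q$ is bounded.*

*Proof.* Let $\zeta$ be a test function of norm one. Then $\nabla\zeta$ is bounded in $C^{2/q-1}$, and $|\zeta|\le Cz$.

**Data.** By (14), $|\partial_yh_j|\le Ce^{-\omega_jz}$ on the horizontal walls. Green's identity therefore gives
$$\Big|\int(H_j-h_j)\Delta\zeta\Big|\le C\int_0^1ze^{-\omega_jz}dz+Ce^{-\omega_j}.$$
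Hence $\|H_j-h_j\|_{L_q}\le C\omega_j^{-2}$.

Cut off $\chi_j$ smoothly within distance $1/\omega_j$ of the three walls other than $z=0$. The resulting velocity $\tilde V_j$ vanishes on the whole boundary. The removed part of $\chi_j$ has derivatives up to order three bounded by $Ce^{-\omega_jz/2}$, so $\|V_j-\tilde V_j\|_{W^{2,q}}\le C\omega_j^{-2/q}$. The first claim now follows from
$$U_j-\tilde V_j=\mathcal S\big((H_j-h_j)\mathbf e_y-\Delta(V_j-\tilde V_j)\big).$$

**Heat flux.** Every flow in $Z_1$ has bounded velocity. If $u\in W^{2,1}$ vanishes at $z=0$, then $\int_0^1|u|\,dy\le Cz\|u\|_{W^{2,1}}$. It follows that $\|h_ju\|_{L_1}\le C\omega_j^{-2}\|u\|_{W^{2,1}}$. These facts bound every flux term in $L_1$, except the products of two explicit modes.

For those, let $\omega_i\le\omega_j$ and put
$$I_{ij}=\int(h_iV_j+h_jV_i)\cdot\nabla\zeta.$$
Hölder's inequality gives $\int_0^1|\nabla\zeta(y,z)-\nabla\zeta(y,0)|\,dy\le Cz^{1/q}$. By (15), replacing $\nabla\zeta$ by its wall value therefore changes $I_{ij}$ by at most $C\omega_i^{-1}\omega_j^{-2-1/q}$.

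At the wall, $\nabla\zeta$ is normal. The normal flux is
$$h_iV_j^z+h_jV_i^z=\tfrac18z^2e^{-(\omega_i+\omega_j)z}\sin\big((\omega_i+\omega_j)y+\vartheta_i+\vartheta_j\big).$$
The difference frequency has canceled exactly. Integration in $z$ gives a factor $\omega_j^{-3}$. Integration in $y$ against a $C^{2/q-1}$ function gives a factor $\omega_j^{1-2/q}$. Altogether,
$$|I_{ij}|\le C\omega_j^{-2}\omega_i^{-2/q}\le C\omega_i^{-2}\omega_j^{-2/q}.$$
This bounds $\Theta$ in $L_q$, whichever of the two flows carries the higher frequency.

**Inertia.** Let $u$ and $\tilde u$ be the total velocities of unit vectors of $Z_q$ and $Z_1$. By (15) and the Sobolev embeddings,
$$\|\nabla u\|_{L_q}\le C,\qquad|u|\le Cz^{2-2/q},\qquad|\tilde u|\le C.$$
These bound $\tilde u\cdot\nabla u$ in $L_q$. They also give $\|u\cdot\nabla V_j\|_{L_q}\le C\omega_j^{-3+1/q}\le C\omega_j^{-2}$. The $W^{2,1}$ part of $\tilde u$ has gradient in $L_2$, so $u\cdot\nabla\tilde u$ is bounded in $L_q$ as well. ∎

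**Theorem 4.4.** *Suppose that the cavity flow has a nonsingular branch in $Z_{q_0}$ for some $1<q_0<2$. Let $Q$ be bounded on $Z_1$, for example the vertical velocity at a point. Then, for every $\delta>0$,*
$$|c_\nu|\le C_\delta^{|\nu|+1}\,\frac{|\nu|!}{\nu!}\prod_jj^{-(3-\delta)\nu_j}.\tag{16}$$
*The QOI is $p$-compressible for every $p\in(1/3,1]$, so Theorem 3.4 applies with every $\rho<5/2$. For the mean temperature, the exponent $1/3$ is sharp for almost every Rayleigh number on a branch starting at $\mathrm{Ra}=0$.*

*Proof.* Let $1<q<q_0$. By Lemma 4.3, $A$ maps $Z_q$ into $Z_{q_0}$. Hence $I+GA$ inverts $I-A$ on $Z_q$, and the branch is nonsingular there too. Taking $q$ close to $1$ in (6) and (8) gives (16).

The right side of (16) also serves as $D_\nu$ in Lemma 2.1. Since $p\le1$,
$$\sum_\nu(t^\nu D_\nu)^p\le C\sum_{r\ge0}\Big(\sum_j(C_\delta t_jj^{-3+\delta})^p\Big)^r.$$
This is finite if $p(3-\delta-\eta)>1$, $J$ is large and $t_0$ is small.

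For sharpness, averaging in $y$ shows that $\int H_j=\frac12\int_0^1\varphi_j\,dy$. For the modes symmetric about $y=1/2$, (14) gives
$$\int_0^1\varphi_j\,dy=\frac{2\varphi_j(0)}{l_c\omega_j^2},\qquad|\varphi_j(0)|\to1.$$
Thus $|\tilde c_{e_j}(0)|\asymp j^{-3}$ for every second mode. Lemma 3.5 applies with $r_i=1$ and $p_*=1/3$. ∎

**Remark 4.1.** The heuristic bound of [1] is built from the wall averages $a_j\int\varphi_j$. These are of order $j^{-3}$ for symmetric modes and zero for antisymmetric ones. Estimate (16) shows that the nonzero averages predict the correct exponent for the full nonlinear flow.

## 5. Conclusion

We showed that two exponents from dimensional analysis determine the sparsity of the PC expansion of a periodic viscous flow. The resulting rate is sharp and exceeds what holomorphy can give. Weighted $\ell_1$-minimization attains it from Monte Carlo samples, uniformly in the number of random inputs, while a basis selected by a multinomial bound does not. For the cavity of [1], we replaced the assumption on functional derivatives by a proof.

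The constants depend on the flow parameters, and we have not tracked this dependence. For steady flows at large Rayleigh number, nonsingularity of the branch is a hypothesis, which we have not verified at the value $\mathrm{Ra}=10^6$ used in [1]. Gaussian inputs are not covered.

## References

[1] J. Peng, J. Hampton, A. Doostan, A weighted $\ell_1$-minimization approach for sparse polynomial chaos expansions, J. Comput. Phys. 267 (2014); arXiv:1308.0624.

[2] A. Doostan, H. Owhadi, A non-adapted sparse approximation of PDEs with stochastic inputs, J. Comput. Phys. 230 (2011).

[3] A. Cohen, R. DeVore, C. Schwab, Convergence rates of best $N$-term Galerkin approximations for a class of elliptic sPDEs, Found. Comput. Math. 10 (2010).

[4] J. Beck, R. Tempone, F. Nobile, L. Tamellini, On the optimal polynomial approximation of stochastic PDEs by Galerkin and collocation methods, Math. Models Methods Appl. Sci. 22 (2012).

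[5] A. Chkifa, A. Cohen, C. Schwab, Breaking the curse of dimensionality in sparse polynomial approximation of parametric PDEs, J. Math. Pures Appl. 103 (2015).

[6] A. Cohen, C. Schwab, J. Zech, Shape holomorphy of the stationary Navier–Stokes equations, SIAM J. Math. Anal. 50 (2018).

[7] H. Rauhut, C. Schwab, Compressive sensing Petrov–Galerkin approximation of high-dimensional parametric operator equations, Math. Comp. 86 (2017).

[8] B. Adcock, N. Dexter, S. Moraga, Optimal approximation of infinite-dimensional holomorphic functions, I and II, arXiv:2305.18642 and arXiv:2310.16940.

[9] M. Bachmayr, A. Cohen, G. Migliorati, Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients, ESAIM Math. Model. Numer. Anal. 51 (2017).

[10] Y. Le Jan, A.-S. Sznitman, Stochastic cascades and 3-dimensional Navier–Stokes equations, Probab. Theory Related Fields 109 (1997).

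[11] R. Bhattacharya et al., Majorizing kernels and stochastic cascades with applications to incompressible Navier–Stokes equations, Trans. Amer. Math. Soc. 355 (2003).

[12] J. Bourgain, N. Pavlović, Ill-posedness of the Navier–Stokes equations in a critical space in 3D, J. Funct. Anal. 255 (2008).

[13] G. Da Prato, A. Debussche, Two-dimensional Navier–Stokes equations driven by a space-time white noise, J. Funct. Anal. 196 (2002).

[14] H. Rauhut, R. Ward, Sparse Legendre expansions via $\ell_1$-minimization, J. Approx. Theory 164 (2012).

[15] S. Foucart, H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkhäuser, 2013.

[16] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[17] P. Constantin, C. Foias, Navier–Stokes Equations, University of Chicago Press, 1988.

[18] V. Girault, P.-A. Raviart, Finite Element Methods for Navier–Stokes Equations, Springer, 1986.
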